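\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}
\title{Dimension-free Wasserstein contraction of nonlinear filters\\
from general initial distributions, at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a linear diffusion observed through log-concave likelihoods, under
a detectability condition. One filter is started from the true initial law
$\nu$, which is arbitrary, and another from a strongly log-concave law $\mu$.
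For $1<q<\infty$, their $W_q$ distance after $k$ observations is shown to have
$L^q$ norm at most $C\rho^kW_q(\mu,\nu)$, with dimension-free constants. This
inequality fails for $q=1$ and $q=\infty$. Between point masses, the bound holds
for every $q$ and every observation sequence. The rate $\rho<1$ is an explicit
function of a numerical radius, and it is the smallest rate that is stable
under tensor products. The results cover nonergodic and hypoelliptic signals,
stochastic volatility models and dynamic generalized linear models.
\end{abstract}

\section{Introduction}

\subsection{Setting}

Consider an $\R^p$-valued signal obeying
\begin{equation}
\mathrm{d}X_t=(\alpha+\beta X_t)\mathrm{d}t+\sigma\mathrm{d}B_t,\label{eq:sde}
\end{equation}
with $\alpha\in\R^p$, real $p\times p$ matrices $\beta,\sigma$, and a standard
Brownian motion $B$. Over a time step $\Delta>0$ its transition kernel is
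\[
P(x,\cdot)=\mathcal{N}(a+Ax,Q),\qquad A\coloneqq e^{\beta\Delta},\quad
a\coloneqq\int_0^\Delta e^{\beta t}\alpha\,\mathrm{d}t,\quad
Q\coloneqq\int_0^\Delta e^{\beta t}\sigma\sigma^Te^{\beta^Tt}\mathrm{d}t.
\]
We require throughout that $Q$ be invertible; $\sigma$ itself may be singular.
Given the signal, the observations $Y_1,Y_2,\ldots$ are independent, and $Y_k$
has a strictly positive density $g_k(X_{k\Delta},\cdot)$ with respect to a fixed
$\sigma$-finite measure. We write $\PP_\nu$ and $\E_\nu$ for probability and
expectation when $X_0\sim\nu$. For data $y_1,y_2,\ldots$, the filter started from
$\nu$ is
\begin{equation}
\pi_k^\nu f\coloneqq
\frac{\E_\nu\big[f(X_{k\Delta})\prod_{j=1}^kg_j(X_{j\Delta},y_j)\big]}
{\E_\nu\big[\prod_{j=1}^kg_j(X_{j\Delta},y_j)\big]},\label{eq:filter}
\end{equation}
and $\pi_k^x$ stands for $\pi_k^{\delta_x}$. Only data for which the denominator
is finite are considered. That is almost surely the case when $y_j=Y_j$. No
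observation is made at time zero, so $\nu$ is the time-zero filter. For point
masses this convention makes no difference.

Bounds on how fast (\ref{eq:filter}) forgets $\nu$ are commonly derived from
minorization conditions, as in \cite{DFMP,GW}, and the resulting rates tend to
deteriorate as $p$ grows. Whiteley \cite[Thm.~1]{W} found that convexity avoids
this. If $\sigma$ is scalar and $g_j(\cdot,y)$ is $C^2$ and strongly log-concave
with parameter $\lambda_g(j,y)\geq0$, his theorem gives, for all data and $q\geq1$,
\begin{equation}
W_q(\pi_k^x,\pi_k^{x'})\leq
\exp\Big[-\sum_{j=1}^k\int_0^\Delta\lambda(j,y_j,t)\mathrm{d}t\Big]\|x-x'\|.
\label{eq:whiteley}
\end{equation}
Here $\lambda(j,y,t)$ is the least eigenvalue $\lambda_{\mathrm{sig}}$ of
$-(\beta+\beta^T)/2$, plus an explicit nonnegative term that vanishes with
$\lambda_g(j,y)$.

We improve (\ref{eq:whiteley}) in two respects. The first concerns the initial
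condition. The problem of replacing $\|x-x'\|$ by $W_q(\mu,\nu)$ is raised in
\cite[Sec.~3]{W}. What is proved there involves Wasserstein distances weighted by
the whole future data record, and needs an extra hypothesis on the existence of
the weights. Theorem \ref{thm:main} gives a bound in the ordinary distance. The
true initial law is unrestricted, and the prior used in its place is strongly
log-concave. The bound is an average over the data and requires $1<q<\infty$.
Proposition \ref{prop:ends} shows that both features are unavoidable.

The second concerns the rate. We determine in closed form the best
dimension-free rate compatible with a given lower bound on the curvature of the
negative log-likelihoods. It gives exponential forgetting for every detectable
model, including many for which the right hand side of (\ref{eq:whiteley})
diverges.

Among other earlier results, those of Stannat \cite{St} also rest on convexity,
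for signals observed linearly in continuous time. When both signal and
observations are linear, stability from non-Gaussian initial laws under
detectability goes back to Ocone and Pardoux \cite{OP}. In that setting Nguyen
and Park \cite{NP} recently obtained almost sure asymptotic exponential rates,
in $W_2$ among other distances. Our observations may be nonlinear, and our
bounds are nonasymptotic and linear in the initial distance.

\subsection{Outline of the approach}

Conditioning can expand Wasserstein distances by an arbitrary factor, but it
leaves the gradient of the log-ratio of two densities unchanged. We therefore
pass from Wasserstein distance to relative Fisher information, condition on the
data, and pass back.

The first passage exploits the smoothing effect of one step of the signal. An
estimate of this kind for $q=2$ is used by Chewi, Eichinger and Pooladian
\cite{CEP}; we prove a dimension-free one for all $1<q<\infty$. The second passage
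is a known synchronous coupling of Langevin diffusions, see \cite{VPD,KMP}.

It then remains to compare filters started at two points. We couple the whole
conditional paths so that their difference satisfies one quadratic inequality
for each time index. The sum of these inequalities is the constraint in the
$W_\infty$ criterion of Khudiakova, Maas and Pedrotti \cite[Thm.~2.1]{KMP}. To
obtain them separately we condition on the sum of two independent samples, a
device borrowed from the study of Gaussian extremizers \cite{L,NT}. The
inequalities are then added with exponential weights, in the manner of Combes
and Thomas \cite{CT}. Such weights were applied to maximum a posteriori paths in
\cite{WJD}. The matching lower bound uses complex perturbations of rank one, as
in the theory of stability radii \cite{HP}.

\subsection{Notation and conventions}

We use $\|\cdot\|$ for Euclidean and operator norms, $\preceq$ for the positive
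semidefinite order, $v^*$ for the conjugate transpose and $\nabla^2$ for the
Hessian. Absolutely continuous measures are identified with their densities, and
$\mu\cdot f$ is the measure $f\,\mathrm{d}\mu$. For $q\in[1,\infty]$,
$W_q(\mu,\nu)$ is the least $L^q$ norm of $\|Z-Z'\|$ over couplings $Z\sim\mu$,
$Z'\sim\nu$; recall that $W_\infty=\lim_{q\to\infty}W_q$. For positive $C^1$
densities put
\[
I_q(\nu|\mu)\coloneqq\big\|\nabla\log(\nu/\mu)\big\|_{L^q(\nu)}.
\]
A probability measure is log-concave if it has a log-concave density on the
affine hull of its support. Two classical facts will be used. Integrating out
some variables of a log-concave function leaves a log-concave function
(Pr\'ekopa's theorem \cite{P}). A probability measure proportional to
$e^{-\|x\|^2/2}$ times a log-concave function on an affine subspace has covariance
at most $I$ (the Brascamp--Lieb inequality \cite{BL}).

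\section{Wasserstein distance between filtering distributions with general
initial laws}

\subsection{Main result}

\begin{assumption}\label{as:g}
There is a symmetric matrix $H\succeq0$ such that, for all $k$ and $y$, the
function $g_k(\cdot,y)$ is $C^2$ and $-\nabla^2\log g_k(\cdot,y)\succeq H$.
\end{assumption}

\begin{assumption}\label{as:det}
The pair $(A,H)$ is detectable: no $v\in\mathbb{C}^p\setminus\{0\}$ satisfies
$Hv=0$ and $Av=zv$ with $|z|\geq1$.
\end{assumption}

\begin{assumption}\label{as:mu}
The probability measure $\mu$ equals $\mathcal{N}(m_0,\Sigma_0)\cdot f_0$, where
$\Sigma_0\succeq0$ and $f_0\geq0$ is log-concave. We set
$\tau\coloneqq\|Q+A\Sigma_0A^T\|$.
\end{assumption}

Assumption \ref{as:mu} admits point masses, Gaussian laws and all strongly
log-concave densities. To define the rate, let
\[
K\coloneqq Q^{-1}A,\qquad\hat G\coloneqq H+Q^{-1},\qquad
G\coloneqq\hat G+A^TQ^{-1}A,
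\]
\begin{equation}
r\coloneqq\max_{v\in\mathbb{C}^p\setminus\{0\}}\frac{|v^*Kv|}{v^*Gv},\qquad
\rho\coloneqq\frac{2r}{1+\sqrt{1-4r^2}}.\label{eq:rho}
\end{equation}
Thus $r$ is the numerical radius of $G^{-1/2}KG^{-1/2}$, and $\rho+1/\rho=1/r$.

Let $M_k$ be the symmetric block tridiagonal matrix on $(\R^p)^k$ with diagonal
blocks $G,\ldots,G,\hat G$ and subdiagonal blocks $-K$. It is positive definite,
since with $u_0=0$,
\begin{equation}
u^TM_ku=\sum_{j=1}^k\big[(u_j-Au_{j-1})^TQ^{-1}(u_j-Au_{j-1})+u_j^THu_j\big].
\label{eq:M}
\end{equation}
The prefactor is determined by
\[
\varepsilon\coloneqq\inf_{k\geq1}\inf_{u\neq0}
\frac{u^TM_ku}{\sum_{j=1}^ku_j^TGu_j},\qquad
\Gamma\coloneqq\frac{32\sqrt{\|G\|\|G^{-1}\|}}{\varepsilon^2(1-\rho^2)^2}.
\]
Lemma \ref{lem:constants} shows that $0<\rho<1$ and $1\leq\Gamma<\infty$.
Lastly, let $\nu_{1,k}$ be the smoothing distribution of $X_\Delta$, defined by
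(\ref{eq:filter}) with $f(X_\Delta)$ in place of $f(X_{k\Delta})$.

\begin{thm}\label{thm:main}
Let assumptions \ref{as:g}--\ref{as:mu} hold, and let $\nu$ be any probability
measure on $\R^p$.

1) For each $q\in(1,\infty)$ there is $c_q<\infty$, depending only on $q$, such
that with $C\coloneqq c_q\Gamma\tau\|Q^{-1}\|\|A\|$ and $y_j=Y_j$,
\begin{equation}
\E_\nu\big[W_q(\pi_k^\mu,\pi_k^\nu)^q\big]^{1/q}\leq
C\rho^{k-1}W_q(\mu,\nu),\qquad\forall k\geq1.\label{eq:mean}
\end{equation}
Moreover, for every $t>0$,
\begin{equation}
\PP_\nu\big(W_q(\pi_k^\mu,\pi_k^\nu)\leq tC\rho^{k-1}W_q(\mu,\nu)
\text{ for all }k\geq1\big)\geq1-t^{-q}.\label{eq:tail}
\end{equation}

2) For every observation sequence, $q\in[1,\infty]$ and $k\geq1$,
\begin{align}
W_q(\pi_k^\mu,\pi_k^\nu)&\leq\Gamma\tau\rho^{k-1}
\big\|\nabla\log(\nu P/\mu P)\big\|_{L^q(\nu_{1,k})},\label{eq:path}\\
W_q(\pi_k^x,\pi_k^{x'})&\leq\Gamma\rho^k\|x-x'\|,\qquad\forall x,x'\in\R^p.
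\label{eq:point}
\end{align}
\end{thm}

The optimality of $\rho$ and of the range of $q$ is proved in section
\ref{sec:opt}.

\subsection{Proof of theorem \ref{thm:main}}\label{sec:proof}

We start with the constants and with a decomposition of the filter.

\begin{lem}\label{lem:constants}
Under assumption \ref{as:det}, $0<r<1/2$ and $0<\varepsilon\leq1$.
\end{lem}

\begin{proof}
We have $r>0$ because $K\neq0$. If $|\omega|=1$ then
\[
v^*Gv-2\operatorname{Re}(\bar\omega v^*Kv)
=v^*Hv+(\omega v-Av)^*Q^{-1}(\omega v-Av).
\]
This is positive for $v\neq0$ by detectability, so $r<1/2$. The case $k=1$ shows
that $\varepsilon\leq1$.

Detectability is equivalent to the existence of a real matrix $J$ for which
$\bar A\coloneqq A-JH^{1/2}$ has spectral radius less than one
\cite[Ch.~7]{So}. With $u_0=0$, write
$u_j=\bar Au_{j-1}+JH^{1/2}u_{j-1}+(u_j-Au_{j-1})$. Young's convolution
inequality and (\ref{eq:M}) give
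\[
\|u\|\leq\Big(\sum_{i\geq0}\|\bar A^i\|\Big)
\big(\|J\|+\|Q\|^{1/2}\big)(u^TM_ku)^{1/2}
\]
for all $k$. Hence $\varepsilon>0$.
\end{proof}

Fix the data, and put
$\varphi_k(x)\coloneqq\E_{\delta_x}[\prod_{j=1}^kg_j(X_{(j-1)\Delta},y_j)]$. Let
$R_k(x,\cdot)$ be the filter obtained in $k-1$ steps from $\delta_x$ using the
likelihoods $g_2(\cdot,y_2),\ldots,g_k(\cdot,y_k)$. As usual for Feynman--Kac
measures \cite{DM}, the Markov property gives
\begin{equation}
\pi_k^\nu=\nu_{1,k}R_k,\qquad
\nu_{1,k}=\frac{(\nu P)\cdot\varphi_k}{\nu P\varphi_k},\label{eq:decomp}
\end{equation}
and likewise for $\mu$.

\begin{lem}\label{lem:lc}
Under assumptions \ref{as:g} and \ref{as:mu}, the measures $\mu_{1,k}$ and
$\nu_{1,k}$ have positive $C^2$ densities, and
$-\nabla^2\log\mu_{1,k}\succeq\tau^{-1}I$.
\end{lem}

\begin{proof}
A positive log-concave function grows at most exponentially, so its image under
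$P$ is finite and smooth. That image is log-concave by Pr\'ekopa's theorem. By
induction, $\varphi_k$ is positive, $C^2$ and log-concave. The densities $\mu P$ and
$\nu P$ are positive and smooth.

Let $Z_0\sim\mathcal{N}(m_0,\Sigma_0)$ and $Z_1\sim P(Z_0,\cdot)$. Then $\mu P$ has
density $w\mapsto\E[f_0(Z_0)|Z_1=w]$ with respect to
$\mathcal{N}(a+Am_0,Q+A\Sigma_0A^T)$. Given $Z_1=w$, the variable $Z_0$ is
Gaussian, with mean affine in $w$ and constant covariance. So this density is
log-concave, again by Pr\'ekopa's theorem, and the Hessian bound follows.
\end{proof}

The argument now has four steps.
\begin{enumerate}
\item Section \ref{sec:fisher} bounds $I_q(\nu P|\mu P)$ by a multiple of
$W_q(\mu,\nu)$, and records an inequality in the reverse direction.
\item Section \ref{sec:coupling} couples the conditional paths started from two
points.
\item Section \ref{sec:decay} shows that the difference between the coupled
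paths decays at rate $\rho$.
\item Section \ref{sec:end} combines these estimates through (\ref{eq:decomp}).
\end{enumerate}

\subsection{Comparing Wasserstein distance and relative Fisher information}
\label{sec:fisher}

In this section $c$ denotes a finite constant depending only on $q$, whose value
may change from line to line.

\begin{prop}\label{prop:fisher}
Let $\gamma=\mathcal{N}(0,I)$ and $1<q<\infty$. There is $c_q<\infty$, depending
only on $q$, such that for every log-concave probability measure $\eta$ and every
probability measure $\eta'$ on $\R^p$,
\[
I_q(\eta'*\gamma\,|\,\eta*\gamma)\leq c_qW_q(\eta,\eta').
\]
\end{prop}

The proof reduces to a scalar inequality involving the function
\[
\Psi(s)\coloneqq\min(|s-1|,1)^q+s(\log s)^{q/2}\mathbf{1}_{\{s>2\}},\qquad s>0.
\]

\begin{lem}\label{lem:scalar}
Let $1<q<\infty$. Suppose $\E e^{s\zeta}\leq e^{s^2/2}$ for all $s\in\R$, and let
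$S>0$ be a random variable with $L\coloneqq\E S<\infty$ and $\E\Psi(S)<\infty$. Then
\[
|\E[\zeta S]|^q\leq cL^{q-1}\E\Psi(S).
\]
\end{lem}

\begin{proof}
Let $q'=q/(q-1)$. The hypothesis gives $\E\zeta=0$ and
$\PP(|\zeta|>s)\leq2e^{-s^2/2}$, so
$\E[(|\zeta|^q+|\zeta|^{q'})e^{\zeta^2/4}]\leq c$. Consider the event
$\Omega_0\coloneqq\{S>2,\ \zeta^2\leq4q'\log S\}$. On $\Omega_0$ we have
$S|\zeta|^q\leq c\Psi(S)$. Off $\Omega_0$, either $S\leq2$ or
$S<e^{\zeta^2/(4q')}$, and in both cases
\[
S\leq2e^{\zeta^2/(4q')},\qquad|S-1|\leq2e^{\zeta^2/(4q')}\min(|S-1|,1).
\]

If $L>1/2$, then H\"older's inequality gives
\begin{align*}
|\E[\zeta S]|=|\E[\zeta(S-1)]|
&\leq\E[S|\zeta|\mathbf{1}_{\Omega_0}]
+2\E\big[|\zeta|e^{\zeta^2/(4q')}\min(|S-1|,1)\big]\\
&\leq c(L^{1/q'}+1)(\E\Psi(S))^{1/q}\leq cL^{1/q'}(\E\Psi(S))^{1/q}.
\end{align*}

If $L\leq1/2$, then $\PP(S\leq3/4)\geq1/3$ by Markov's inequality, so
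$\E\Psi(S)\geq4^{-q}/3$. Therefore
\[
|\E[\zeta S]|^q\leq L^{q-1}\E[S|\zeta|^q]\leq cL^{q-1}(\E\Psi(S)+1)
\leq cL^{q-1}\E\Psi(S).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:psi}
If $\xi\sim\mathcal{N}(0,1)$ and $d\geq0$, then $\E\Psi(e^{d\xi-d^2/2})\leq cd^q$.
\end{lem}

\begin{proof}
Use $\min(|e^s-1|,1)\leq\min(2|s|,1)$ in the first term of $\Psi$, and a Gaussian
change of measure in the second. With $T\coloneqq d|\xi|+d^2/2$, this gives
\[
\E\Psi(e^{d\xi-d^2/2})\leq
\E\big[\min(2T,1)^q+T^{q/2}\mathbf{1}_{\{T>\log2\}}\big]
\leq c\,\E\min(T^q,T^{q/2}).
\]
Now $T\leq d(|\xi|+1)$ if $d\leq1$, and $T\leq d^2(|\xi|+1)$ if $d>1$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:fisher}]
Suppose $W_q(\eta,\eta')<\infty$. Let $(Z,Z')$ be an optimal coupling and let
$N\sim\gamma$ be independent of it. Put
\[
D\coloneqq Z'-Z,\qquad V\coloneqq Z+N,\qquad
S\coloneqq\exp\big(\langle D,N\rangle-\|D\|^2/2\big),\qquad L\coloneqq\E[S|V].
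\]
Under $\PP'\coloneqq\PP\cdot S$ the law of $(Z,Z')$ is unchanged, and $V-Z'$ is
independent of $(Z,Z')$ with law $\gamma$. Thus $V$ has law $\eta*\gamma$ under
$\PP$ and law $\eta'*\gamma$ under $\PP'$. Differentiating the Gaussian kernel
gives Tweedie's formulae
\[
\nabla\log(\eta*\gamma)(V)=\E[Z|V]-V,\qquad
\nabla\log(\eta'*\gamma)(V)=\E'[Z'|V]-V.
\]
Their difference is $\E'[D|V]+F$, where
\[
F\coloneqq\E'[Z|V]-\E[Z|V]=L^{-1}\E\big[S(Z-\E[Z|V])\,\big|\,V\big].
\]
By Jensen's inequality, the $L^q(\PP')$ norm of $\E'[D|V]$ is at most
$W_q(\eta,\eta')$.

To bound $F$, choose a $V$-measurable unit vector $e$ with
$\langle e,F\rangle=\|F\|$, and let $\zeta\coloneqq\langle e,Z-\E[Z|V]\rangle$. The
$\PP$-law of $Z$ given $V=v$ is proportional to
$e^{-\|z-v\|^2/2}\eta(\mathrm{d}z)$. By the Brascamp--Lieb inequality, every
exponential tilt of this law has covariance at most $I$. So the function
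$s\mapsto\log\E[e^{s\zeta}|V]$ has second derivative at most $1$, and hence is at
most $s^2/2$. Apply lemma \ref{lem:scalar} conditionally on $V$, and then lemma
\ref{lem:psi} conditionally on $D$:
\[
\E'\|F\|^q=\E\big[L^{1-q}\,|\E[\zeta S|V]|^q\big]\leq c\,\E\Psi(S)
\leq c\,\E\|D\|^q=c\,W_q(\eta,\eta')^q.\qedhere
\]
\end{proof}

For the reverse direction we repeat the Langevin argument of \cite{VPD,KMP}, in
a form that covers every $q$.

\begin{lem}\label{lem:langevin}
Let $\eta,\eta'$ be positive $C^2$ probability densities with
$-\nabla^2\log\eta\succeq\tau^{-1}I$. Then
$W_q(\eta,\eta')\leq\tau I_q(\eta'|\eta)$ for all $q\in[1,\infty]$.
\end{lem}

\begin{proof}
It suffices to treat $q<\infty$. Take $Z_0\sim\eta$ and $Z_0'\sim\eta'$,
independent of $B$, and solve
\[
\mathrm{d}Z_t=\nabla\log\eta(Z_t)\mathrm{d}t+\sqrt2\,\mathrm{d}B_t,\qquad
\mathrm{d}Z'_t=\nabla\log\eta'(Z'_t)\mathrm{d}t+\sqrt2\,\mathrm{d}B_t.
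\]
The drifts are locally Lipschitz. Each diffusion is symmetric with respect to a
finite measure, for which the usual cutoff functions have Dirichlet energy
tending to zero. Each is therefore nonexplosive \cite[Sec.~1.6]{FOT}, and so
stationary. The noise cancels in $Z_t'-Z_t$, and the Hessian bound together with
Gr\"onwall's lemma gives
\[
\|Z_t'-Z_t\|\leq e^{-t/\tau}\|Z_0'-Z_0\|
+\int_0^te^{-(t-s)/\tau}\|\nabla\log(\eta'/\eta)(Z_s')\|\mathrm{d}s.
\]
The first term tends to zero almost surely. By Minkowski's inequality the second
has $L^q$ norm at most $\tau I_q(\eta'|\eta)$. Any weak limit point of the laws of
$(Z_t,Z_t')$ as $t\to\infty$ is then a coupling with the required cost, by Fatou's
lemma.
\end{proof}

\subsection{A coupling of the conditional paths}\label{sec:coupling}

\begin{prop}\label{prop:coupling}
Let assumption \ref{as:g} hold, and fix $x,x'$ and $y_1,\ldots,y_k$. The
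conditional laws of $(X_{j\Delta})_{j=0}^k$ given these data, started from $x$ and
from $x'$, have a coupling whose difference $(u_j)_{j=0}^k$ almost surely
satisfies $u_0=x-x'$ and
\begin{equation}
e_j\leq t_j+t_{j+1}\quad(1\leq j<k),\qquad u_k^T\hat Gu_k\leq t_k,
\label{eq:ineq}
\end{equation}
where $e_j\coloneqq u_j^TGu_j$ and $t_j\coloneqq u_j^TKu_{j-1}$.
\end{prop}

\begin{proof}
Let $\mathcal{U}$ be the class of functions $U(w)=\sum_{j=1}^kU_j(w_j)$ on
$(\R^p)^k$ with each $U_j$ convex and $C^2$. Put
$b\coloneqq(K(x-x')/2,0,\ldots,0)$. For $U\in\mathcal{U}$ and $\theta>0$ define
probability densities
\[
\eta^\pm_{U,\theta}(w)\propto
\exp\Big(-\theta\big[\tfrac12w^TM_kw+U(w)\mp\langle b,w\rangle\big]\Big).
\]
By (\ref{eq:M}), the two conditional laws of $(X_{j\Delta})_{j=1}^k$ are
$\eta^\pm_{U,1}$ for a single $U\in\mathcal{U}$. Indeed, $U_j(w_j)$ is
$-\log g_j(w_j,y_j)-\frac12w_j^THw_j$ plus a linear function. The inequalities
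(\ref{eq:ineq}) say that $(u_1,\ldots,u_k)$ belongs to the closed set
\[
\mathcal{S}\coloneqq\{u:\langle u_j,(M_ku-2b)_j\rangle\leq0
\text{ for }1\leq j\leq k\}.
\]

\emph{Large $\theta$.} For any $U\in\mathcal{U}$, the modes $w^\pm$ of
$\eta^\pm_{U,\theta}$ solve $M_kw^\pm+\nabla U(w^\pm)=\pm b$. Each $\nabla U_j$ is
monotone, so $w^+-w^-\in\mathcal{S}$. Let $\kappa>0$ be the least eigenvalue of
$M_k$ and let $d=pk$. Along a ray from the mode, parametrized by distance $s$,
the density has the form $e^{-f(s)}$ with $f'(s)\geq\theta\kappa s$. Thus
\[
\theta\kappa\int_0^\infty s^{d+1}e^{-f}\mathrm{d}s\leq
\int_0^\infty s^df'e^{-f}\mathrm{d}s=d\int_0^\infty s^{d-1}e^{-f}\mathrm{d}s.
\]
Integrating over directions shows that the mean square distance to the mode is
at most $d/(\theta\kappa)$. So for independent $Z^\pm\sim\eta^\pm_{U,\theta}$,
\begin{equation}
\E\operatorname{dist}(Z^+-Z^-,\mathcal{S})\leq2\sqrt{d/(\theta\kappa)},\qquad
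\forall U\in\mathcal{U}.\label{eq:cold}
\end{equation}

\emph{Doubling $\theta$.} For such independent $Z^\pm$, write $Z^\pm=m\pm z$. The
joint density of $(m,z)$ is proportional to
\[
\exp\Big(-\theta\big[m^TM_km+z^TM_kz+U(m+z)+U(m-z)-2\langle b,z\rangle\big]\Big).
\]
The function $U^m(z)\coloneqq\frac12[U(m+z)+U(m-z)]$ is even and belongs to
$\mathcal{U}$. Given $m$, the law of $\pm z$ is therefore $\eta^\pm_{U^m,2\theta}$.
Consequently, if $(\tilde Z^+,\tilde Z^-)$ is, conditionally on $m$, any coupling
of $\eta^\pm_{U^m,2\theta}$, then $(m+\tilde Z^+,m+\tilde Z^-)$ is a coupling of
$\eta^\pm_{U,\theta}$ with the same difference.

Apply this step $n$ times starting from $\theta=1$, and finish with the
independent coupling. All the conditional densities involved are jointly
measurable in the successive midpoints. By (\ref{eq:cold}), we obtain a coupling
of $\eta^\pm_{U,1}$ whose difference is at mean distance at most
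$2\sqrt{d/(2^n\kappa)}$ from $\mathcal{S}$. The set of couplings is weakly compact,
and under any limit point as $n\to\infty$ the difference lies in $\mathcal{S}$
almost surely.
\end{proof}

\subsection{Quantifying the decay along the coupled paths}\label{sec:decay}

This section is deterministic, and assumption \ref{as:det} is in force.

\begin{prop}\label{prop:decay}
If $u_0,\ldots,u_k\in\R^p$ satisfy (\ref{eq:ineq}), then
$\|u_k\|\leq\Gamma\rho^k\|u_0\|$.
\end{prop}

The numerical radius enters as follows. For a finitely supported sequence $(z_j)$
in $\R^p$, put $\hat z(\vartheta)=\sum_jz_je^{ij\vartheta}$. Parseval's identity
and (\ref{eq:rho}) give
\begin{equation}
\sum_jz_j^TKz_{j-1}
=\frac1{2\pi}\int_0^{2\pi}e^{i\vartheta}\hat z^*K\hat z\,\mathrm{d}\vartheta
\leq r\sum_jz_j^TGz_j.\label{eq:parseval}
\end{equation}
Apply this to the two-term sequence $(u_{j-1},su_j)$ and optimize over $s>0$.
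Since $r\leq\rho$,
\begin{equation}
t_j\leq2\rho\sqrt{e_{j-1}e_j}.\label{eq:two}
\end{equation}

\begin{lem}\label{lem:interior}
If (\ref{eq:ineq}) holds, then for $0\leq l<k$,
\[
e_l\leq\frac4{(1-\rho^2)^2}\big(\rho^{2l}e_0+\rho^{2(k-l)}e_k\big).
\]
\end{lem}

\begin{proof}
The case $l=0$ is trivial, so let $1\leq l<k$. For $0\leq j\leq k$ define positive
numbers
\[
c_j\coloneqq\rho^{|j-l|-1},\quad w_j\coloneqq c_j^2\quad(j\neq l),\qquad
c_l\coloneqq\frac1{2r},\quad w_l\coloneqq\frac1{2r^2}-1.
\]
Then $w_{j-1}+w_j=c_{j-1}c_j/r$ for $1\leq j\leq k$. If $l\in\{j-1,j\}$, both sides
equal $1/(2r^2)$. Otherwise the identity is $\rho+1/\rho=1/r$. Put $z_j=c_ju_j$ for
$1\leq j<k$, and
\[
z_0=\frac{w_1}{w_0+w_1}c_0u_0,\qquad z_k=\frac{w_{k-1}}{w_{k-1}+w_k}c_ku_k.
\]
By (\ref{eq:ineq}) and (\ref{eq:parseval}),
\[
\sum_{j=1}^{k-1}w_je_j\leq w_1t_1+\sum_{j=2}^{k-1}(w_{j-1}+w_j)t_j+w_{k-1}t_k
=\frac1r\sum_{j=1}^kz_j^TKz_{j-1}\leq\sum_{j=0}^kc_j^2e_j.
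\]
After cancellation this reads
$(w_l-c_l^2)e_l\leq\rho^{2l-2}e_0+\rho^{2(k-l)-2}e_k$. Finally,
$w_l-c_l^2=1/(4r^2)-1=(1-\rho^2)^2/(4\rho^2)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:decay}]
Let $0\leq l<k$ and $\bar u=(u_{l+1},\ldots,u_k)$. Adding the inequalities
(\ref{eq:ineq}) with indices $l+1,\ldots,k$ gives $\bar u^TM_{k-l}\bar u\leq t_{l+1}$.
By the definition of $\varepsilon$ and (\ref{eq:two}), we get
$\varepsilon\sum_{j>l}e_j\leq2\rho\sqrt{e_le_{l+1}}$, and so
\begin{equation}
e_k\leq\sum_{j>l}e_j\leq(2\rho/\varepsilon)^2e_l.\label{eq:terminal}
\end{equation}
Set $\Theta\coloneqq16\varepsilon^{-2}(1-\rho^2)^{-2}\geq1$. Combining
(\ref{eq:terminal}) with lemma \ref{lem:interior},
\begin{equation}
e_k\leq\Theta\rho^{2l+2}e_0+\Theta\rho^{2(k-l)+2}e_k.\label{eq:absorb}
\end{equation}
Let $n\geq1$ be the least integer with $\Theta\rho^{2n+2}\leq1/2$. Then
$\rho^{2-2n}\leq2\Theta$, trivially if $n=1$ and by minimality otherwise. We claim
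that
\[
e_k\leq2\Theta\rho^{2k+2-2n}e_0.
\]
For $k\geq n$, take $l=k-n$ in (\ref{eq:absorb}). For $k<n$, take $l=0$ in
(\ref{eq:terminal}) and note that $\rho^{2k+2-2n}\geq1$. Hence
$e_k\leq4\Theta^2\rho^{2k}e_0$, and $\Gamma=2\Theta\sqrt{\|G\|\|G^{-1}\|}$.
\end{proof}

\subsection{Completion of the proof}\label{sec:end}

Propositions \ref{prop:coupling} and \ref{prop:decay} give (\ref{eq:point}) for
$q=\infty$, and hence for all $q$. Applied to the likelihoods $g_2,\ldots,g_k$, this
yields
\begin{equation}
W_q(R_k(x,\cdot),R_k(x',\cdot))\leq\Gamma\rho^{k-1}\|x-x'\|,\label{eq:R}
\end{equation}
which is also true for $k=1$. For $q<\infty$, integrate the $q$th power of
(\ref{eq:R}) against an optimal coupling of $\mu_{1,k}$ and $\nu_{1,k}$. By
(\ref{eq:decomp}), the joint convexity of $W_q^q$ \cite[Thm.~4.8]{V}, and lemmas
\ref{lem:lc} and \ref{lem:langevin},
\[
W_q(\pi_k^\mu,\pi_k^\nu)\leq\Gamma\rho^{k-1}W_q(\mu_{1,k},\nu_{1,k})
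\leq\Gamma\tau\rho^{k-1}I_q(\nu_{1,k}|\mu_{1,k}).
\]
The factor $\varphi_k$ cancels in $\nu_{1,k}/\mu_{1,k}$, so this is
(\ref{eq:path}). The case $q=\infty$ follows in the limit.

Now let $1<q<\infty$ and $W_q(\mu,\nu)<\infty$. Apply proposition \ref{prop:fisher}
to the images of $\mu$ and $\nu$ under $x\mapsto Q^{-1/2}(a+Ax)$, the first of which
is log-concave. Changing variables back gives
\[
I_q(\nu P|\mu P)\leq c_q\|Q^{-1}\|\|A\|W_q(\mu,\nu).
\]
Under $\PP_\nu$, the measure $\nu_{1,k}$ is the conditional law of $X_\Delta$ given
$Y_1,\ldots,Y_k$. The $q$th power of the norm in (\ref{eq:path}) is therefore
\[
\E_\nu\big[\|\nabla\log(\nu P/\mu P)(X_\Delta)\|^q\,\big|\,Y_1,\ldots,Y_k\big].
\]
This is a nonnegative martingale with mean $I_q(\nu P|\mu P)^q$. Taking
expectations gives (\ref{eq:mean}), and Doob's maximal inequality gives
(\ref{eq:tail}).\qed

\subsection{Discussion of theorem \ref{thm:main}}

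\subsubsection{Dependence on dimension}

Replace the signal by $n$ independent copies, and replace $H$ and $\Sigma_0$ by
$I_n\otimes H$ and $I_n\otimes\Sigma_0$. Every quadratic form above becomes a
direct sum of $n$ copies of itself, so $\rho$, $\Gamma$, $\tau$ and $C$ do not
change. The likelihoods and initial laws on $\R^{np}$ need not be products.

\subsubsection{Comparison with (\ref{eq:whiteley})}

Suppose $\sigma>0$ is scalar, $\lambda_g$ is constant and $H=\lambda_gI$. Then
(\ref{eq:whiteley}) has the form $\rho_0^k\|x-x'\|$, and $\rho_0$ is also unchanged
by taking copies. If $\rho_0<1$, theorem \ref{thm:opt} below shows that assumption
\ref{as:det} holds and that $\rho\leq\rho_0$.

The gain is already visible when $\beta$ is a multiple of the identity. Treating
$A$ and $Q$ as scalars, we have
\[
\rho_0=\frac A{1+Q\lambda_g},\qquad\rho+\frac1\rho=A+\frac1{\rho_0}.
\]
Thus $\rho<\min(\rho_0,1)$ for every $\lambda_g>0$, however unstable the signal is.
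For Brownian motion with $Q\lambda_g\to0$, we find
$-\log\rho\sim\sqrt{Q\lambda_g}$, whereas $-\log\rho_0\sim Q\lambda_g$.

On the other hand, (\ref{eq:whiteley}) has no prefactor, so it may be smaller for
small $k$, and it lets the curvature vary with time and data. The extension to
general initial laws applies to it as well. In section \ref{sec:end}, the factor
$\Gamma\rho^{k-1}$ enters only through (\ref{eq:R}). Under the hypotheses of
(\ref{eq:whiteley}), with $\sigma>0$ and assumption \ref{as:mu}, the bounds
(\ref{eq:tail}) and (\ref{eq:path}) therefore remain true with this factor replaced
by $\exp[-\sum_{j=2}^k\int_0^\Delta\lambda(j,y_j,t)\mathrm{d}t]$.

\subsubsection{Two arbitrary initial laws}

The almost sure rate needs no convexity of either initial law.

\begin{cor}
Let assumptions \ref{as:g} and \ref{as:det} hold, and let $\nu,\nu'$ have finite
moments of order $q\in(1,\infty)$. For any true initial law $\nu_\star$,
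\[
\sup_{k\geq1}\rho^{-k}W_q(\pi_k^\nu,\pi_k^{\nu'})<\infty,\qquad
\PP_{\nu_\star}\text{-almost surely}.
\]
\end{cor}

\begin{proof}
Apply (\ref{eq:tail}) with $\mu=\delta_0$ to each of $\nu$ and $\nu'$, and let
$t\to\infty$. The measures $\nu P$, $\nu'P$ and $\nu_\star P$ are equivalent, and
hence so are the three laws of $(Y_k)_{k\geq1}$. The triangle inequality finishes
the proof.
\end{proof}

\subsubsection{Examples}

\subsubsection*{Stochastic volatility and generalized linear models}

The stochastic volatility, neural spike-train and generalized linear models of
\cite{W} satisfy assumption \ref{as:g} with $H=0$. Assumption \ref{as:det} then
says that the eigenvalues of $\beta$ have negative real parts, which is weaker than
$\lambda_{\mathrm{sig}}>0$. For instance, let
\begin{equation}
\beta=\begin{bmatrix}-1&\ell\\0&-1\end{bmatrix},\qquad\sigma=I.\label{eq:jordan}
\end{equation}
Here $\lambda_{\mathrm{sig}}=1-|\ell|/2$, so (\ref{eq:whiteley}) with $\lambda_g=0$
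gives no decay when $|\ell|\geq2$. Theorem \ref{thm:main} applies for every $\ell$.

\subsubsection*{Tracking from position measurements}

Let the state consist of a position and a velocity, with the velocity a Brownian
motion. This signal is nonergodic and $\sigma$ is singular, but $Q$ is invertible.
Suppose the likelihoods are $C^2$ and uniformly strongly log-concave functions of
the position alone. Then $H$ can be taken to be a positive multiple of the
projection onto the position. Every eigenvector of $A$ has zero velocity, so
assumption \ref{as:det} holds.

\section{Optimality of the rate and of the range of Wasserstein distances}
\label{sec:opt}

\subsection{The rate}

By the \emph{doubled model} we mean two independent copies of the signal, with
$I_2\otimes H$ in place of $H$. It has the same value of $\rho$.

\begin{thm}\label{thm:opt}
1) Let assumption \ref{as:det} hold and let $0<s<\rho$. The doubled model admits
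time-homogeneous linear-Gaussian observations satisfying assumption \ref{as:g},
points $x\neq x'$ and a constant $c>0$ such that, for all data,
\[
W_1(\pi_k^x,\pi_k^{x'})\geq cs^k\|x-x'\|,\qquad\forall k\geq1.
\]
For any one given $k$, equality with $c=1$ can be achieved by changing the
observation model at time $k$. No doubling is needed if the maximum in
(\ref{eq:rho}) is attained at a real vector, as happens when $Q^{-1}A$ is symmetric.

2) If assumption \ref{as:det} fails, there are linear-Gaussian observations
satisfying assumption \ref{as:g}, and points $x,x'$, for which
$W_1(\pi_k^x,\pi_k^{x'})$ does not tend to zero.
\end{thm}

So for every $k$, the best constant in (\ref{eq:point}) that is valid for any
number of copies lies between $\rho^k$ and $\Gamma\rho^k$. The lower bound holds for
all data, so $\rho$ cannot be reduced in (\ref{eq:mean}) either. When no real
maximizer exists, we make no claim of optimality for a single copy.

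\begin{proof}
Let $Y_j\sim\mathcal{N}((H+D_j)^{1/2}X_{j\Delta},I)$ with $D_j\succeq0$. The
conditional path laws from $x$ and $x'$ are Gaussian with the same covariance. The
difference of their means is the unique solution of
\begin{equation}
u_0=x-x',\qquad(G+D_j)u_j=Ku_{j-1}+K^Tu_{j+1}\quad(1\leq j<k),\qquad
(\hat G+D_k)u_k=Ku_{k-1}.\label{eq:linear}
\end{equation}
Hence $W_1(\pi_k^x,\pi_k^{x'})=\|u_k\|$. For the doubled model, identify $\R^{2p}$
with $\mathbb{C}^p$. A positive semidefinite Hermitian matrix then acts as a real
symmetric positive semidefinite one, so such matrices are allowed as the $D_j$.

1) Choose $v$ with $v^*Gv=1$ and $v^*Kv=r\omega$, where $|\omega|=1$. Put
$z\coloneqq s\omega$ and
\[
b\coloneqq(z^{-1}K+zK^T-G)v,\qquad\hat b\coloneqq(A^TQ^{-1}A-zK^T)v.
\]
Then $v^*b=r(s+1/s)-1$, which is positive because $s<\rho$. With
$h\coloneqq v^*A^TQ^{-1}Av$ we have $v^*\hat b=h-rs$, and
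\[
0\leq s^2v^*Hv+(zv-Av)^*Q^{-1}(zv-Av)=s^2(1-h)-2rs+h=(1-s^2)v^*\hat b-s^2v^*b.
\]
So $v^*\hat b>0$ too. The matrices $D\coloneqq bb^*/(v^*b)$ and
$\hat D\coloneqq\hat b\hat b^*/(v^*\hat b)$ are thus positive semidefinite, with
$Dv=b$ and $\hat Dv=\hat b$. It follows that $u_j=z^jv$ solves (\ref{eq:linear}) for
$x-x'=v$, $D_1=\cdots=D_{k-1}=D$ and $D_k=D+\hat D$. This proves the claim of
equality.

Let $\tilde u$ solve (\ref{eq:linear}) with the same $u_0$ and with every $D_j=D$.
On the indices $1,\ldots,k$,
\[
(M_k+I_k\otimes D)(\tilde u-u)=(0,\ldots,0,z^k\hat b).
\]
The matrix on the left is positive definite, so
$(\tilde u_k-z^kv)^*z^k\hat b\geq0$. The Cauchy--Schwarz inequality gives
$\|\tilde u_k\|\geq s^kv^*\hat b/\|\hat b\|$, as required. If $v$ is real, the whole
construction is real.

2) Suppose $Av=zv$ and $Hv=0$, with $|z|\geq1$ and $v\neq0$. The real and imaginary
parts of $z^jv$ solve (\ref{eq:linear}) with $D_j=0$, for every $k$. They cannot both
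tend to zero.
\end{proof}

One consequence is that observations can slow forgetting down. For
(\ref{eq:jordan}) with $\ell\neq0$, $H=0$ and uninformative observations,
(\ref{eq:point}) gives $|\ell|k\Delta e^{-k\Delta}\leq\|A^k\|\leq\Gamma\rho^k$. Hence
$\rho>e^{-\Delta}$, and some time-homogeneous Kalman filter for the doubled signal
forgets at a strictly slower exponential rate than the signal itself.

\subsection{The order of the distance and the initial law}

\begin{prop}\label{prop:ends}
There is a model with $p=1$ and $\mu=\mathcal{N}(0,1)$ satisfying assumptions
\ref{as:g}--\ref{as:mu}, and there are laws $\nu_n$ with
$0<W_\infty(\mu,\nu_n)\leq1$, such that for each fixed $k\geq1$, as $n\to\infty$,
\[
\frac{\E_{\nu_n}W_1(\pi_k^\mu,\pi_k^{\nu_n})}{W_1(\mu,\nu_n)}\to\infty,\qquad
\big\|W_1(\pi_k^\mu,\pi_k^{\nu_n})\big\|_{L^\infty(\PP_{\nu_n})}\to\infty.
\]
\end{prop}

Thus (\ref{eq:mean}) fails for $q=1$ and $q=\infty$, whatever the constant. The
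second limit also shows that a bound in terms of $W_q(\mu,\nu)$ cannot hold
uniformly in the data, for any $q$.

\begin{proof}
Take $a=0$, $0<A<1$ and $H=0$. Let $Y_1\sim\mathcal{N}(X_\Delta,1)$, and let the
later observations be independent of the signal. Obtain $\nu_n$ from $\mu$ by
translating the mass $m_n\coloneqq\mu([n,n+1])$ one unit to the right. Then
$W_\infty(\mu,\nu_n)\leq1$ and $W_1(\mu,\nu_n)\leq m_n$.

Let $f$ and $f_n$ be the densities of $Y_1$ under $\PP_\mu$ and $\PP_{\nu_n}$, so
that $f=\mathcal{N}(0,v)$ with $v=A^2+Q+1$. Comparing means by Tweedie's formula,
\begin{equation}
W_1(\pi_k^\mu,\pi_k^{\nu_n})\geq A^{k-1}\big|(\log(f_n/f))'(y_1)\big|.
\label{eq:tweedie}
\end{equation}

Write $(f_n-f)(An+z)=m_nd_n(z)$. The function $d_n$ is a mixture, over $x\in[0,1]$,
of the differences $\mathcal{N}(A(x+1),Q+1)-\mathcal{N}(Ax,Q+1)$. So
$\int(|d_n'|+|zd_n|)\mathrm{d}z$ is bounded in $n$, while
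$\int|d_n|\mathrm{d}z\geq\int_0^\infty d_n\mathrm{d}z$ is bounded away from zero.
Since $f'+yf/v=0$,
\[
\int\big|(\log(f_n/f))'\big|f_n\,\mathrm{d}y
=m_n\int\Big|d_n'(z)+\frac{An+z}vd_n(z)\Big|\mathrm{d}z.
\]
The last integral tends to infinity. With (\ref{eq:tweedie}), this proves the first
limit.

For the second, note that
\[
\frac{f_n}f(y)=\E_\mu\Big[\frac{\mathrm{d}\nu_n}{\mathrm{d}\mu}(X_0)\Big|Y_1=y\Big],
\qquad\frac{\mathrm{d}\nu_n}{\mathrm{d}\mu}(x)
=1-\mathbf{1}_{[n,n+1]}(x)+e^{x-1/2}\mathbf{1}_{[n+1,n+2]}(x).
\]
Under $\PP_\mu$ and given $Y_1=y$, the variable $X_0$ is Gaussian with mean $Ay/v$
and a fixed variance in $(0,1)$. At $Ay/v=n+1$ we therefore have $f_n/f\geq ce^n$,
with $c>0$ independent of $n$. At $Ay/v=n+1-n^{2/3}$ we have
$f_n/f\leq1+e^{n+2-n^{4/3}/2}$, which is at most $2$ for large $n$. By the mean value
theorem, $\sup_y(\log(f_n/f))'(y)\to\infty$. This derivative is continuous and
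$f_n>0$, so (\ref{eq:tweedie}) gives the second limit.
\end{proof}

Finally, some restriction on $\mu$ is needed in (\ref{eq:mean}). Take $p=2$,
$\alpha=0$, $\beta=-I$ and $\sigma=I$, and observe the first coordinate in Gaussian
noise. Let $\mu$ be uniform on $\{\pm(0,n)\}$ and $\nu$ uniform on $\{\pm(1,n)\}$, so
that $W_q(\mu,\nu)\leq1$. The second coordinate has mean zero under $\pi_k^\mu$.
Under $\pi_k^\nu$ its mean is $ne^{-k\Delta}$ times the posterior mean of the initial
sign, which is a nonzero random variable whose law does not depend on $n$. So no
constant can serve for all pairs $\mu,\nu$.

\end{document}
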